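# How SGD Creates High-Frequency Adversarial Examples on Power-Law Gaussian Images

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask where the adversarial perturbations of a trained network lie in the spectrum, and what puts them there. We consider Gaussian images whose $k$-th Fourier coefficient has variance of order $k^{-\beta}$, with $1\le\beta\le3$, or any $\beta\ge1$ for isotropic two-dimensional images. Labels depend on finitely many linear features. The first layer is fully connected, has fixed width and an arbitrarily small random component at initialization, and is trained by SGD on fresh minibatches of fixed size.

We prove an equipartition law that holds for all upper layers, losses and step sizes, provided the first layer grows at most polynomially. Without weight decay, fix any octave of large index $K\lesssim(T/\log T)^{1/\beta}$. In most of the first $T$ steps, the gradient step on the hidden preactivations can be reproduced by an input perturbation in that octave. The perturbation has norm $O(K^{-1/2})$ and does not affect the true label.

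For $\beta>1$, infinite resolution, constant step size, and logistic or noisy squared loss, this has the following consequence for scalar-output networks of any depth. If training does not diverge, then at most steps nearly every test image can be given nearly the output of an independent image by a high-frequency perturbation of norm $O((\log T/T)^{1/(2\beta)})$. A linear model shows that the exponent is optimal.

## 1 Introduction

Small changes to an image can change the prediction of a trained network (Szegedy et al., 2013). Fourier analysis is a natural way to describe these changes. The spectrum of natural images decays as a power law (van der Schaaf & van Hateren, 1996), while the perturbations that fool normally trained networks have a much flatter spectrum (Yin et al., 2019).

The manuscript *A frequency domain analysis of gradient-based adversarial examples* (Anonymous, n.d.) proposed to follow the spectrum of the perturbation along training, under a power law for the inputs. It concludes that the low-frequency share of the perturbation eventually increases. Its analysis concerns a two-layer network updated repeatedly on one image. It leaves open what happens with many images or more layers, and whether the dynamics of the spectrum can explain the vulnerability itself.

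Existing proofs of vulnerability use other mechanisms. Random networks are vulnerable (Daniely & Schacham, 2020; Bartlett et al., 2021). So are the limits of gradient flow for two-layer networks on nearly orthogonal points or clusters (Vardi et al., 2022; Frei et al., 2023), and linear and kernel models that interpolate noise (Hao & Zhang, 2024).

The closest results concern data lying in a subspace. The first-layer weights outside the subspace keep their initial values, and an attacker can use them. Melamed et al. (2023) proved this for two layers. Rabinovich & Weiss (2026) proved it for any architecture with a linear first layer, assuming a lower bound on the hidden gradient along the attack. Ma et al. (2023) studied frequencies of zero variance in linear models. The vulnerability in the subspace results shrinks with the initialization, and Rabinovich and Weiss name the exact subspace assumption as their main limitation.

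We show that when high frequencies are weak but present, training creates the vulnerability, however small the initialization. For the Gaussian model and online SGD of Section 2.1, we obtain three results.

- **Equipartition.** The input gradient has a flat spectral floor up to a frequency of order $(T/\log T)^{1/\beta}$, if there is no weight decay and the first layer grows at most polynomially. Nothing is assumed about the other layers (Theorem 1).
- **Adversarial examples at any depth.** For $\beta>1$, a scalar-output network trained with constant step size and logistic or noisy squared loss either diverges or admits targeted attacks of norm $O((\log T/T)^{1/(2\beta)})$. All layers may be trained, and no lower bound on gradients is assumed (Theorem 2).
- **Sharpness.** Both exponents are attained by a linear model (Theorem 3).

Section 2 gives the setting, Section 3 the results, and Section 4 two families for which non-divergence need not be assumed. Section 5 concludes. The proofs are in Appendix A.

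## 2 Background

### 2.1 Preliminaries

**Notations** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

**Fourier coordinates** An image is a vector $x=(x_k)_{k\le d}$ of coefficients in a real orthonormal Fourier basis, ordered by increasing frequency. *Octave $K$* is the index set $\{k:K/2<k\le K\}$. For a cut-off $k_c$, the ratio of low-frequency components (LFC) of a vector $\delta$ is $\tau(\delta)=\sum_{k\le k_c}\delta_k^2/\|\delta\|^2$.

**Setup** The network is $f(x)=F(Wx,\theta)$, where $W\in\mathbb R^{m\times d}$ and $\theta$ contains the biases and all other layers. Step $t$ draws $n$ fresh labelled images, which form the rows of $X_t$, and sets

$$W_{t+1}=e^{-\omega}(W_t-H_tX_t).\tag{1}$$

Here $\omega\ge0$ is the weight decay. For SGD with step size $\eta_t$, the $i$-th column of $H_t\in\mathbb R^{m\times n}$ is $h=(\eta_t/n)g$, where $g$ is the gradient of the $i$-th loss with respect to $z=W_tx$.

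Theorem 1 uses only one property of this rule: $H_t$ is a measurable function of the entire past, the current preactivations $X_tW_t^T$, the current labels, and independent randomness. We call such rules *admissible*. They allow dropout, batch normalization and any optimizer in the upper layers.

**Gradient-based adversarial attack** The fast gradient method (FGM) perturbs $x$ in the direction $\nabla_x\ell=W^Tg$.

**Assumption 1** *Images have law $N(0,\Sigma)$, where $\Sigma=\mathrm{diag}(\lambda_k)$ is nonincreasing and $c_1k^{-\beta}\le\lambda_k\le c_2k^{-\beta}$ with $c_1>0$ and $\beta\ge1$. Either $\beta\le3$, or the images are two-dimensional and isotropic. We allow $d=\infty$ when $\beta>1$.*

Isotropic means that the coordinates enumerate $\mathbb Z^2$ by length and that the variance depends only on the length. An amplitude law with exponent $\alpha$ in $D$ dimensions has $\beta=2\alpha/D$, so natural images have $\beta\approx1$.

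**Assumption 2** *The law of the label $y$ given $x$ depends only on $Ux$, for a matrix $U$ with $r$ square-summable rows.*

This covers labels produced by a finite teacher network, and labels determined by the lowest $r$ frequencies. A perturbation with $U\delta=0$ has no effect on the true label.

**Assumption 3** *The entries of $W_0$ are independent Gaussians with arbitrary means. Those in column $k$ have variance at least $s^2\lambda_k$, where $0<s\le1$. Also $\mathbb E\|W_0\|_F^2<\infty$.*

### 2.2 Exploring the spectrum of the gradient noise

For least squares, a step of size $\eta$ adds variance of order $\eta^2\lambda_k$ to the $k$-th weight and removes a fraction of order $\eta\lambda_k$ of it. The balance does not depend on $k$, and it is reached after about $1/(\eta\lambda_k)$ steps. This is classical (Widrow et al., 1976; see Dieuleveut & Bach, 2016, for infinite dimension). So is the analogy between SGD noise and temperature (Mandt et al., 2017; Yaida, 2019).

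For a deep network, the damping is a matrix that the network itself determines. For ReLU it has no a priori bound, and the noise may be degenerate. The upper layers might therefore cancel the noise as it arrives.

Near-orthogonality of the images does not rule this out. It protects the noise in octave $K$ for about $K$ steps, which gives energy $K^{2-\beta}$. This does not grow when $\beta\ge2$, the range considered in Anonymous (n.d.). We show that the noise survives for about $K^\beta$ steps. Damping one octave faster would inject more noise into a lower octave than that damping can remove.

## 3 Main Results

Throughout, $t$ is uniform on $\{0,\dots,T-1\}$, and probabilities include both $t$ and the training run. Put $f_t=F(W_t\,\cdot,\theta_t)$ and

$$Q_t=W_t\Sigma W_t^T,\qquad \Lambda=\log(T/s)+\mathbb E\log\Big(2+\max_{j\le T}\|W_j\|\Big).$$

Thus $\Lambda=O(\log T)$ if $1/s$ and the weights are at most polynomial in $T$.

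### 3.1 The spectrum of FGM perturbations along training

**Theorem 1 (Equipartition)** *Under Assumptions 1–3 there is a constant $C=C(\beta,c_1,c_2,m,n,r)$ such that the following holds for every admissible rule. Let $0<\varepsilon<1$, and let the integer $K$ satisfy*

$$C\varepsilon^{-2}\le K\le d,\qquad K^\beta\Big(\frac\Lambda T+\omega\Big)\le1.\tag{2}$$

*With probability at least $1-\varepsilon$, for every column $h$ of $H_t$ there is a perturbation $\delta$ supported on octave $K$ with*

$$W_t\delta=h,\qquad U\delta=0,\qquad\|\delta\|\le\frac{C}{\varepsilon\sqrt K}.\tag{3}$$

**Remark** For SGD, (3) gives $\nabla_x\ell\cdot\delta=\|g\|\|h\|$. Also $\sum_{k\le k_c}(\partial_k\ell)^2\le g^TQ_tg/\lambda_{k_c}$. On the event in the theorem, whenever $h\ne0$, we therefore have

$$\frac1K\sum_{K/2<k\le K}(\partial_k\ell)^2\ge\frac{\varepsilon^2}{C^2}\|g\|^2\|h\|^2,\qquad \tau(\nabla_x\ell)\le\frac{C^2\|Q_t\|}{\varepsilon^2\lambda_{k_c}\|h\|^2K}.\tag{4}$$

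The first bound is the same for all octaves in (2), although the power of the images falls as $K^{-\beta}$. The second shows that the LFC ratio is small for large $K$, as long as $\|Q_t\|/\|h\|^2$ stays bounded. Since the batch is fresh, these are statements about test images.

### 3.2 Adversarial examples in networks of any depth

Let $F$ now be a fully connected network of fixed depth and widths with scalar output. Its activation is ReLU, leaky ReLU, or any Lipschitz $C^1$ function. The loss is either logistic, or squared with $y=y_0(Ux)+\xi$, where $\mathbb Ey^2<\infty$ and $\xi$ is independent nondegenerate Gaussian noise.

The first layer is trained by SGD with constant step $\eta>0$ and $\omega=0$. The parameters $\theta_t$ follow any rule based on the past, for example SGD or Adam.

**Assumption 4 (No divergence)** *For some $p>0$, $\ \sup_T\mathbb E(\|\theta_t\|+\operatorname{tr}Q_t)^p<\infty$.*

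**Theorem 2 (Targeted high-frequency attacks)** *In this setting, suppose that Assumptions 1–4 hold with $\beta>1$ and $d=\infty$. Then $K_T=\lfloor(T/\Lambda)^{1/\beta}\rfloor$ is of order $(T/\log T)^{1/\beta}$. Let $x,x'$ be independent test images. For every $\varepsilon>0$ there is $C$, independent of $T$, such that for all $T\ge C$, with probability at least $1-\varepsilon$, some $\delta$ supported on octave $K_T$ satisfies*

$$|f_t(x+\delta)-f_t(x')|<\varepsilon,\qquad U\delta=0,\qquad\|\delta\|\le C\Big(\frac{\log T}{T}\Big)^{1/(2\beta)}.\tag{5}$$

**Remark** Call $f_t$ $\mu$-nontrivial if each of $f_t>\mu$ and $f_t<-\mu$ holds on at least a fraction $\mu$ of the images. For $\varepsilon<\mu$, the probability that $f_t$ is $\mu$-nontrivial and its prediction at $x$ cannot be flipped within the radius in (5) is at most $\varepsilon/\mu$. This holds even if training starts arbitrarily close to an optimally robust network.

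### 3.3 Sharpness and low-pass filtering

**Theorem 3 (The exponents are optimal)** *Suppose that Assumption 1 holds with $\beta>1$ and $d=\infty$. Train $f(x)=w\cdot x$ by SGD on the loss $\frac12(f-y)^2$, with $y=x_1+N(0,1)$, $n=1$, $\omega=0$, $0<\eta\operatorname{tr}\Sigma\le1/4$ and $w_0\sim N(e_1,s^2\Sigma)$. Then Assumptions 2–4 hold. For every $\varepsilon>0$ there is $c>0$ such that, for all $T$ and $K$, with probability at least $1-\varepsilon$:*

1. *every $\delta$ supported on octave $K$ with $w_t\cdot\delta=H_t$ has $\|\delta\|^2\ge cK^{-1}\max(1,K^\beta/T)$;*
2. *every $\delta$ with $|f_t(x+\delta)-f_t(x')|\le c$ has $\|\delta\|\ge cT^{-1/(2\beta)}$.*

**Remark** The vulnerability in Theorem 2 is avoidable when the label depends only on the frequencies $k\le k_c$. Keep these frequencies and replace the others by those of an independent image. The joint law of input and label is unchanged, and so is the clean risk.

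For every choice of the replacement image, the filtered network is Lipschitz with constant $\operatorname{Lip}(F)(\|Q_t\|/\lambda_{k_c})^{1/2}$. Under Assumption 4 this is bounded in probability as $T\to\infty$. Thus a variant of the filter in Anonymous (n.d.) removes the effect, even against an attacker who knows the filter.

## 4 Examples

For two families, nothing needs to be assumed about the trajectory of the first layer. The first is the two-layer architecture of Anonymous (n.d.), with a leaky activation.

**Proposition 1** *Suppose that Assumptions 1–3 hold with $\beta>1$ and $d=\infty$. Use the logistic loss, any constant step size and $\omega=0$. Suppose that each label has conditional probability at least $\nu>0$. The conclusion of Theorem 2 holds in both of the following cases.*

1. *$F(z)=\sum_ja_j\sigma(z_j)$ with a fixed $a\ne0$. Here $\sigma(z)=c_0z+(1-c_0)\sigma_0(z)$, where $0<c_0<1$ and $\sigma_0$ is ReLU or softplus.*
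2. *$F$ is a ReLU network of any depth whose upper weights are kept in a compact subset of $(0,\infty)$ and whose biases are kept bounded.*

## 5 Conclusion

On power-law Gaussian images, online SGD fills the spectrum of the first layer up to a frequency that grows with training time. No choice of upper layers prevents this while the weights grow polynomially. Under the hypotheses of Theorem 2, the robustness radius is then at most $T^{-1/(2\beta)}$, up to a logarithm.

Our constants depend on the width and batch size, so the results concern resolutions that are large compared with both. The constant in Theorem 2 comes from compactness. That theorem concerns most iterates, and it does not assert that FGM finds the perturbation. Reused training samples, convolutional first layers, and momentum or Adam in the first layer remain open. We have not measured the effect on real images.

## References

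Anonymous. A frequency domain analysis of gradient-based adversarial examples. Manuscript under double-blind review, n.d.

P. Bartlett, S. Bubeck, and Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. *NeurIPS*, 2021.

A. Daniely and H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. *NeurIPS*, 2020.

A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*, 2016.

S. Frei, G. Vardi, P. Bartlett, and N. Srebro. The double-edged sword of implicit bias: Generalization vs. robustness in ReLU networks. *NeurIPS*, 2023.

Y. Hao and T. Zhang. The surprising harmfulness of benign overfitting for adversarial robustness. arXiv:2401.12236, 2024.

T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.

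A. Ma, Y. Pan, and A. Farahmand. Understanding the robustness difference between stochastic gradient descent and adaptive gradient methods. arXiv:2308.06703, 2023.

S. Mandt, M. Hoffman, and D. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017.

O. Melamed, G. Yehudai, and G. Vardi. Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. arXiv:2303.00783, 2023.

E. Rabinovich and Y. Weiss. Neural networks trained with gradient descent provably learn brittle classifiers on natural image datasets. arXiv:2612.22210, 2026.

C. Szegedy et al. Intriguing properties of neural networks. arXiv:1312.6199, 2013.

A. van der Schaaf and J. H. van Hateren. Modelling the power spectra of natural images: Statistics and information. *Vision Research*, 1996.

G. Vardi, G. Yehudai, and O. Shamir. Gradient methods provably converge to non-robust networks. *NeurIPS*, 2022.

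B. Widrow, J. McCool, M. Larimore, and C. R. Johnson. Stationary and nonstationary learning characteristics of the LMS adaptive filter. *Proceedings of the IEEE*, 1976.

S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*, 2019.

D. Yin, R. Gontijo Lopes, J. Shlens, E. D. Cubuk, and J. Gilmer. A Fourier perspective on model robustness in computer vision. *NeurIPS*, 2019.

## A Proofs

Log-determinant potentials are standard in adaptive regression (Lai & Wei, 1982). We apply one to the weights in each small block of frequencies. In A.1 and A.2, the positive constants $c,C,\kappa_0$ depend only on $\beta,c_1,c_2,m,n,r$.

### A.1 The volume of a block of frequencies

A *block* $B$ is a set of $b=3m+2r+n+3$ indices. A subscript $B$ restricts a matrix to these columns, and $\Sigma_B=\mathrm{diag}(\lambda_k)_{k\in B}$. Put

$$\lambda_B=\min_{k\in B}\lambda_k,\qquad \epsilon_B=\|I-\lambda_B\Sigma_B^{-1}\|.$$

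**Lemma 1** *For $\kappa_0\le\kappa\le d$, octave $\kappa$ contains a family $\mathcal B_\kappa$ of at least $c\kappa$ disjoint blocks with $\epsilon_B^2\le C\kappa^{1-\beta}$.*

*Proof.* If $\beta\le3$, cut the octave into consecutive blocks. The total variation of $\log\lambda_k$ over the octave is at most $\log(2^\beta c_2/c_1)$. So at least half of the blocks have $\epsilon_B\le C/\kappa$, which suffices.

In the isotropic case, identify $\mathbb Z^2$ with $\mathbb Z[i]$. The multiples of $(2+i)^b$ have density $5^{-b}$. A nonzero multiple $(2+i)^bu$ has the same length as the $b+1$ distinct points $(2+i)^j(2-i)^{b-j}u$. The two boundary circles of the octave contain $O(\sqrt\kappa)$ points. Hence at least $c\kappa$ indices lie on circles that are contained in the octave and have more than $b$ points. Grouping the points on each such circle gives at least $c\kappa$ blocks with $\epsilon_B=0$. ∎

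Let $\Pi_B$ be the orthogonal projection of $\mathbb R^b$ onto the kernel of $U_B\Sigma_B^{-1/2}$. Suppressing $t$ on the right, define

$$V=W_B\Sigma_B^{-1/2}\Pi_B,\qquad A=VV^T,\qquad D_B(t)=\log\det A.$$

When $A$ is invertible, put

$$O=A^{-1/2}V,\qquad\Delta=A^{-1/2}H,\qquad u_B=\|\Delta\|^2.$$

The rows of $O$ are orthonormal, and $O\Pi_B=O$. For a column $h$ of $H$, the vector $\delta_B=\Sigma_B^{-1/2}O^TA^{-1/2}h$, extended by zero, satisfies

$$W\delta_B=h,\qquad U\delta_B=0,\qquad\|\delta_B\|^2\le u_B/\lambda_B.\tag{6}$$

Our goal is therefore to bound $u_B$.

We first describe what the update rule sees. The matrix $G=X\Sigma^{-1/2}$ has independent standard Gaussian entries. Let $\mathcal S$ be the span of the rows of $W\Sigma^{1/2}$ and $U\Sigma^{1/2}$, and obtain $\hat G$ by projecting each row of $G$ onto $\mathcal S$. This is well defined also for $d=\infty$, since $\mathcal S$ is a finite-dimensional subspace of $\ell^2$.

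Let $\mathcal G$ be generated by the past, $\hat G$, the current labels and the rule's own randomness. By admissibility, $H$ is $\mathcal G$-measurable. By Assumption 2, given $\mathcal G$, the rows of $G-\hat G$ are independent centered Gaussians whose covariance is the projection onto $\mathcal S^\perp$.

Write $\hat G=(SW+S'U)\Sigma^{1/2}$ with $\mathcal G$-measurable $S\in\mathbb R^{n\times m}$ and $S'\in\mathbb R^{n\times r}$. Put

$$\gamma=\text{spectral radius of }HS,\qquad v_B=\|\hat G_B\|_F^2,\qquad N=1+\|\hat G\|_F^2.$$

The number $\gamma$ measures the damping, and it is the same for all blocks. Given the past, $N-1$ is chi-squared with at most $n(m+r)$ degrees of freedom, so each of its moments is bounded by a constant.

**Lemma 2** *Suppose that $A$ is invertible, and let $I_B=\mathbb E[D_B(t+1)-D_B(t)\mid\mathcal G]+2m\omega$. Then*

$$\lambda_B^2\gamma^2\le u_Bv_B,\tag{7}$$

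$$I_B\ge\frac{\min(1,u_B)}{4N}-mv_B,\tag{8}$$

$$I_B\ge\frac{\min(1,u_B)}{4N}-4m\lambda_B\gamma-m\epsilon_B^2v_B\qquad\text{if }\lambda_B\gamma\le\tfrac12.\tag{9}$$

*Proof.* All expectations in this proof are conditional on $\mathcal G$. Steps 1–3 show that

$$I_B\ge\log\det(\bar Y\bar Y^T+2\Delta\Delta^T),\qquad\text{where }\bar Y=I-\Delta\hat G_BO^T.\tag{10}$$

**Step 1: unobserved directions.** As a function of the past, choose a matrix $O'$ with $m+n+3$ orthonormal rows in $\mathbb R^b$ that are orthogonal to the rows of

$$O,\qquad W_B\Sigma_B^{1/2},\qquad U_B\Sigma_B^{1/2},\qquad U_B\Sigma_B^{-1/2}.$$

The choice of $b$ permits this. Note that $O'\Pi_B=O'$.

By (1), the next value of $V$ is $e^{-\omega}A^{1/2}(O-\Delta G_B\Pi_B)$. Put $G'=G_BO'^T$ and $Z=(G-\hat G)_BO^T$. Since $O^TO+O'^TO'\preceq I$,

$$I_B\ge\mathbb E\log\det\big((\bar Y-\Delta Z)(\bar Y-\Delta Z)^T+\Delta G'G'^T\Delta^T\big).$$

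The rows of $O'$, extended by zero, are orthogonal to $\mathcal S$ and to the rows of $O$. So $G'$ is standard Gaussian and independent of $Z$. The rows of $Z$ are independent centered Gaussians with a common covariance $\Theta\preceq I$.

**Step 2: removing $Z$.** Split $G'=[G_1,G_2]$ into $m$ and $n+3$ columns. Then $Z'=G_1\Theta^{1/2}$ is an independent copy of $Z$, and $Z'Z'^T\preceq G_1G_1^T$. For $\zeta\in\mathbb C$, set

$$Y_\zeta=\bar Y-\zeta\Delta(Z+iZ'),\qquad R=\Delta G_2G_2^T\Delta^T.$$

The matrix in Step 1 dominates the real part of $Y_1Y_1^*+R$. Taking the real part of a positive semidefinite Hermitian matrix cannot decrease its determinant, by concavity of $\log\det$. Hence $I_B\ge\mathbb E\psi(1)$, where $\psi(\zeta)=\log\det(Y_\zeta Y_\zeta^*+R)$.

By the Cauchy–Binet formula for $[Y_\zeta,R^{1/2}]$, the function $\psi$ is the logarithm of a sum of squared moduli of polynomials. It is therefore subharmonic or identically $-\infty$, and its mean on the unit circle is at least $\psi(0)$. The law of $Z+iZ'$ is invariant under multiplication by unit complex numbers, and $Z+iZ'$ is independent of $R$. Thus

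$$I_B\ge\mathbb E\psi(0)=\mathbb E\log\det(\bar Y\bar Y^T+R).$$

**Step 3: averaging $R$.** Let $\Omega=G_2G_2^T$. For a positive definite matrix $P$,

$$\det(P+\Delta\Omega\Delta^T)=\det P\,\det(I+\Phi\Omega),\qquad \Phi=\Delta^TP^{-1}\Delta.$$

By rotation invariance of $\Omega$, we may take $\Phi$ diagonal. Then $\det(I+\Phi\Omega)=\sum_J\det\Phi_J\det\Omega_J$, where the sum is over principal minors.

Each $\det\Omega_J$ is distributed as a product of $|J|$ chi-squared variables with at least four degrees of freedom. For $k\ge4$ we have $\mathbb E\log\chi_k^2\ge-\log\mathbb E(1/\chi_k^2)=\log(k-2)\ge\log2$. Convexity of log-sum-exp now gives

$$\mathbb E\log\det(I+\Phi\Omega)\ge\log\det(I+2\Phi).$$

Let $P$ decrease to $\bar Y\bar Y^T$. Monotone convergence proves (10).

**Step 4: identifying the damping.** For any $E\in\mathbb R^{n\times m}$, the Cauchy–Schwarz inequality gives

$$(\bar Y+\Delta E)(\bar Y+\Delta E)^T\preceq(1+\|E\|^2)(\bar Y\bar Y^T+\Delta\Delta^T).$$

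Together with (10), this yields

$$I_B\ge\log\det\big((\bar Y+\Delta E)(\bar Y+\Delta E)^T+\Delta\Delta^T\big)-m\|E\|^2.\tag{11}$$

Taking $E=\hat G_BO^T$ gives $I_B\ge\log(1+u_B)-mv_B$, which implies (8).

Now take $E=\hat G_B(I-\lambda_B\Sigma_B^{-1})O^T$, so that $\|E\|^2\le\epsilon_B^2v_B$. The definition of $\Pi_B$ gives $\hat G_B\Sigma_B^{-1}O^T=SVO^T=SA^{1/2}$. Hence

$$Y:=\bar Y+\Delta E=I-\lambda_B\Delta\hat G_B\Sigma_B^{-1}O^T=I-\lambda_BA^{-1/2}(HS)A^{1/2}.$$

The middle expression shows that $\|I-Y\|\le\sqrt{u_Bv_B}$. The last shows that $I-Y$ has spectral radius $\lambda_B\gamma$. This proves (7).

If $\lambda_B\gamma\le1/2$, then $\log\det YY^T\ge2m\log(1-\lambda_B\gamma)\ge-4m\lambda_B\gamma$. Moreover,

$$\frac{\det(YY^T+\Delta\Delta^T)}{\det YY^T}\ge1+\frac{u_B}{\|Y\|^2}\ge1+\frac{u_B}{2+2u_Bv_B}\ge1+\frac{\min(1,u_B)}{2N}.$$

Substituting into (11) proves (9). ∎

### A.2 Proof of Theorem 1

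**Step 1: the total change of volume.** At time zero, the rows of $V$ are independent Gaussians with covariance at least $s^2\Pi_B$, and $\operatorname{rank}\Pi_B\ge m$. Condition on the preceding rows. The distance of a row from their span is at least the absolute value of a Gaussian of variance at least $s^2$. Since $\det A$ is the product of the squared distances, $\mathbb ED_B(0)\ge2m\log s-C$.

At all times $D_B(t)\le m\log(\|W_t\|^2/\lambda_B)$. The positive part of this bound is integrable, because (2) implies $\Lambda<\infty$. By (8) and induction, each $D_B(t)$ is integrable, so $A$ stays invertible almost surely. Condition (2) also gives $K\le2T$. Therefore, for every block with indices at most $K$,

$$\mathbb E[D_B(T)-D_B(0)]\le C\Lambda.\tag{12}$$

**Step 2: one inequality per octave.** Take $\kappa_0\ge\max(1,2^{\beta+1}c_2)$, and consider the scales $\kappa=K2^{-j}\ge\kappa_0$ with $j\ge0$. Put

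$$\varphi_\kappa=\frac1{4N}\sum_{B\in\mathcal B_\kappa}\min(1,u_B),\qquad\bar\gamma=\min(\gamma,K^{\beta-1}).$$

If $\gamma\le\kappa^{\beta-1}$, then $\lambda_B\gamma\le1/2$ on $\mathcal B_\kappa$, and we apply (9) and Lemma 1. Otherwise $\kappa^{1-\beta}\bar\gamma\ge1$, and we apply (8). Since $\sum_Bv_B\le N$, both cases give

$$\sum_{B\in\mathcal B_\kappa}I_B\ge\varphi_\kappa-C\kappa^{1-\beta}N(1+\bar\gamma).$$

Take expectations, including the average over $t$. The left side telescopes. By (12) and (2), it is at most $C\kappa(\Lambda/T+\omega)\le C\kappa^{1-\beta}$. Thus

$$\mathbb E\varphi_\kappa\le C\kappa^{1-\beta}\big(1+\mathbb E[N\bar\gamma]\big).\tag{13}$$

**Step 3: the damping is bounded on average.** At least half of the blocks in $\mathcal B_\kappa$ have $v_B\le CN/\kappa$. For these, (7) gives $u_B\ge c\kappa^{1-2\beta}\bar\gamma^2/N$. Hence

$$\varphi_\kappa\ge c\kappa N^{-2}\min(1,\kappa^{1-2\beta}\bar\gamma^2).$$

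Let $\kappa_*=\bar\gamma^{2/(2\beta-1)}$, which is at most $K$. If $\kappa_*\ge2\kappa_0$, one of our scales lies in $(\kappa_*/2,\kappa_*]$. At that scale the minimum equals 1, so

$$\kappa^{\beta-5/4}\varphi_\kappa\ge cN^{-2}\bar\gamma^q,\qquad q=\frac{4\beta-1}{4\beta-2}>1.$$

If $\kappa_*<2\kappa_0$, then $\bar\gamma\le C$. In both cases,

$$N^{-2}\bar\gamma^q\le C+C\sum_\kappa\kappa^{\beta-5/4}\varphi_\kappa.$$

Take expectations and use (13) and $\sum_\kappa\kappa^{-1/4}\le C$. This gives

$$\mathbb E[N^{-2}\bar\gamma^q]\le C\big(1+\mathbb E[N\bar\gamma]\big).$$

By Hölder's inequality and the moment bounds on $N$, we also have $\mathbb E[N\bar\gamma]\le C(\mathbb E[N^{-2}\bar\gamma^q])^{1/q}$. These expectations are finite because $\bar\gamma\le K^{\beta-1}$. Since $q>1$, it follows that $\mathbb E[N\bar\gamma]\le C$.

**Step 4: the perturbation.** Now (13) gives $\mathbb E\varphi_K\le CK^{1-\beta}$. By Markov's inequality, with probability at least $1-\varepsilon$, both $\varphi_K\le CK^{1-\beta}/\varepsilon$ and $N\le C/\varepsilon$.

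On this event, at least half of the blocks in $\mathcal B_K$ satisfy $\min(1,u_B)\le C\varepsilon^{-2}K^{-\beta}$. The right side is less than 1 if the constant in (2) is large enough. For these blocks, (6) gives $\|\delta_B\|^2\le C\varepsilon^{-2}$. There are at least $cK$ of them and their supports are disjoint. The average of these $\delta_B$ therefore satisfies (3). ∎

### A.3 Proof of Theorem 2

Let $\nabla F$ denote the gradient in $z$ computed by backpropagation. There is a continuous, polynomially bounded function $L(\theta)$ with $\|\nabla F\|\le L$ and $|F(0)|\le L$. For all $z,v$,

$$F(z+v)-F(z)=\int_0^1\nabla F(z+uv)\cdot v\,du.\tag{14}$$

This also holds for ReLU and leaky ReLU, since a Lipschitz function of $u$ has zero derivative almost everywhere on its zero set. Below, tightness refers to $T\to\infty$, and $\mathbb B$ is the unit ball of $\mathbb R^m$.

**Step 1: growth of the weights.** Since $\operatorname{tr}\Sigma<\infty$, the expectation of $\|H_tX_t\|$ given the past is at most $C(1+\|\theta_t\|+\operatorname{tr}Q_t)^C$. For a sufficiently small $p'\in(0,1]$, subadditivity, Jensen's inequality and Assumption 4 give $\mathbb E\max_{j\le T}\|W_j\|^{p'}\le CT$. Hence $\log T\le\Lambda\le C\log T$ for $T\ge2$, which gives the order of $K_T$.

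**Step 2: gradients can be reached.** Let $P$ be the orthogonal projection onto the vectors that are supported on octave $K_T$ and annihilated by $U$. Put $Q=Q_t$ and

$$\mathcal A=K_T^{-1}W_tPW_t^T,\qquad M=\mathcal A(I+\mathcal A)^{-1},\qquad\Gamma=\mathbb E_x\big[\nabla F(W_tx)\nabla F(W_tx)^T\big].$$

Perturbations in the range of $P$ with norm at most $\rho/\sqrt{K_T}$ produce exactly the hidden displacements in $\rho\mathcal A^{1/2}\mathbb B$.

The first image $x$ of batch $t$ is a fresh test image, and its column of $H_t$ is $(\eta/n)\ell'\nabla F(W_tx)$. The variable $1/|\ell'|$ is tight. For the logistic loss this holds because $f_t(x)$ is tight. For the squared loss it holds because the label noise has a bounded density.

Fix $\varepsilon_1>0$. Apply Theorem 1 twice, with $K=K_T$ and with a large fixed $K$. In the second application $\|\Sigma^{-1/2}\delta\|$ is bounded independently of $T$. We obtain $\rho$ such that, for all large $T$, with probability at least $1-\varepsilon_1$,

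$$\nabla F(W_tx)\in\rho\mathcal A^{1/2}\mathbb B\ \cap\ \rho Q^{1/2}\mathbb B.\tag{15}$$

Let $\pi$ be the probability that (15) fails, given $(\theta_t,W_t)$. Then $\pi\le\sqrt{\varepsilon_1}$ with probability at least $1-\sqrt{\varepsilon_1}$.

Split a unit vector as $v=v_1+v_2$, along the spectral subspaces of $\mathcal A$ for $[0,1]$ and $(1,\infty)$. Then

$$v^T\Gamma v\le2\rho^2v_1^T\mathcal Av_1+2L^2\pi+2L^2\|v_2\|^2,\qquad v_1^T\mathcal Av_1+\|v_2\|^2\le2v^TMv.$$

Also $v^T\Gamma v\le\rho^2v^TQv+L^2\pi$. So, with probability at least $1-\sqrt{\varepsilon_1}$,

$$\Gamma\preceq4(\rho^2+L^2)M+2L^2\sqrt{\varepsilon_1}\,I,\qquad\Gamma\preceq\rho^2Q+L^2\sqrt{\varepsilon_1}\,I.\tag{16}$$

**Step 3: a limiting network.** Suppose that the theorem fails for some $\varepsilon$. Then there are $T_j\to\infty$ for which (5), with $C=j$, can be met only with probability less than $1-\varepsilon$.

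By Assumption 4, the tuple $(\theta_t,Q,M,\Gamma)$ is tight. Pass to a subsequence along which it converges in law, and write $(\theta,Q,M,\Gamma)$ for the limit. Conditions (16) are closed, so the limit satisfies them with probability at least $1-\sqrt{\varepsilon_1}$. Letting $\varepsilon_1\to0$ shows that $\Gamma$ vanishes on $\ker M$ and on $\ker Q$ almost surely. That is,

$$\mathcal V:=\operatorname{range}\Gamma\subseteq\operatorname{range}M\cap\operatorname{range}Q.$$

Let $\zeta\sim N(0,I_m)$. The likelihood ratio of $N(uw,I)$ to $N(0,I)$ has second moment $e^{u^2\|w\|^2}$. By (14) and the Cauchy–Schwarz inequality, before the limit we have, for all $w$,

$$\mathbb E_\zeta\big|F(Q^{1/2}(\zeta+w))-F(Q^{1/2}\zeta)\big|\le e^{\|w\|^2/2}\|\Gamma^{1/2}Q^{1/2}w\|.$$

This is a closed condition on $(\theta,Q,\Gamma)$, so it holds in the limit too. By continuity, the limiting network satisfies $F(z+v)=F(z)$ for all $z\in\operatorname{range}Q$ and $v\in\operatorname{range}Q\cap\mathcal V^\perp$.

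Given $z,z'\in\operatorname{range}Q$, let $v$ be the orthogonal projection of $z'-z$ onto $\mathcal V$. Then $z+v\in\operatorname{range}Q$ and $z'-z-v\in\operatorname{range}Q\cap\mathcal V^\perp$. Hence $F(z+v)=F(z')$, with $v\in\operatorname{range}M$.

**Step 4: back to finite $T$.** Let $\zeta,\zeta'$ be independent standard Gaussian vectors. Consider the event that some $w$ with $\|w\|<\rho'$ satisfies

$$\big|F(Q^{1/2}\zeta+M^{1/2}w)-F(Q^{1/2}\zeta')\big|<\varepsilon.$$

By Step 3, its probability under the limit law exceeds $1-\varepsilon$ for some finite $\rho'$. The event is open in $(\theta,Q,M,\zeta,\zeta')$, so its probability at $T_j$ also exceeds $1-\varepsilon$ for large $j$.

Given the network, $(W_tx,W_tx')$ has the law of $(Q^{1/2}\zeta,Q^{1/2}\zeta')$. Also $M\preceq\mathcal A$, so $M^{1/2}\mathbb B\subseteq\mathcal A^{1/2}\mathbb B$. The displacement $M^{1/2}w$ is therefore produced by a perturbation in the range of $P$ with norm at most $\rho'/\sqrt{K_{T_j}}$. For large $j$ this contradicts the choice of $T_j$. ∎

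### A.4 Proof of Theorem 3

Let $E_k(t)=\mathbb E(w_t-e_1)_k^2$. Gaussian fourth moments give the standard least-squares recursion

$$E_k(t+1)=(1-2\eta\lambda_k+2\eta^2\lambda_k^2)E_k(t)+\eta^2\lambda_k\Big(1+\sum_l\lambda_lE_l(t)\Big).$$

Put $\bar E=\max(\eta,\lambda_1)$, so that $E_k(0)\le\bar E$. If all $E_l(t)\le\bar E$, then

$$E_k(t+1)\le\bar E+\eta\lambda_k\bar E\big(-2+\tfrac12+1+\tfrac14\big)\le\bar E.$$

Thus $E_k(t)\le\bar E$ for all $t$, which proves Assumption 4. Assumptions 2 and 3 are immediate. The recursion also gives $E_k(t+1)\le E_k(t)+C\lambda_k$. Hence, for $t<T$,

$$\mathbb Ew_{t,k}^2\le C\min(1,Tk^{-\beta}),\qquad\mathbb E\|w_t\|^2\le CT^{1/\beta}.$$

The variable $H_t=\eta(f_t-y)$ has a bounded density. Claim 1 now follows from Markov's inequality and the Cauchy–Schwarz inequality on octave $K$.

Given the past and the current image, $w_{t+1,1}$ is Gaussian with variance $\eta^2x_1^2$. Also $w_{0,1}$ is a nondegenerate Gaussian. So $1/|w_{t,1}|$ is tight, uniformly in $t$. Given $w_t$, the difference $f_t(x')-f_t(x)$ is Gaussian with variance at least $2\lambda_1w_{t,1}^2$, so its reciprocal is tight too. Claim 2 follows from $|f_t(x+\delta)-f_t(x)|\le\|w_t\|\|\delta\|$. ∎

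### A.5 Proof of Proposition 1

In both cases $\|\nabla F\|$ and $|F(z)-\nabla F(z)\cdot z|$ are bounded. So $H_t$ is bounded and $\Lambda=O(\log T)$.

Expand $\|W_{t+1}\|_F^2$ using (1), sum over $t$, and use $\|W_T\|_F^2\ge0$. With $z=W_tx$, this gives $\mathbb E[\ell'\,\nabla F(z)\cdot z]\le C$, and hence $\mathbb E[\ell'f_t(x)]\le C$.

For the logistic loss, $\ell'f\ge|f|/2$ when the label disagrees with the sign of $f$, and $\ell'f\ge-1$ otherwise. Each label has conditional probability at least $\nu$, so $\mathbb E|f_t(x)|\le C/\nu$.

In case 1, it follows that $f_t(x)$, $f_t(x')$ and $1/|\ell'|$ are tight. The map $u\mapsto F(z+u\nabla F(z))$ has slope at least $c_0^2\|a\|^2$, so it reaches $f_t(x')$ at a tight value of $u$. The displacement $u\nabla F(z)$ is a tight multiple of the column $h$. The same multiple of the perturbation in Theorem 1, with $K=K_T$, satisfies (5).

In case 2, positivity of the weights gives $F(z)\ge c\sum_j\max(z_j,0)-C$. Since $z$ is a centered Gaussian given $W_t$, we obtain $\mathbb E\sum_j(Q_t)_{jj}^{1/2}\le C$. Thus Assumption 4 holds with $p=1/2$, and Theorem 2 applies. ∎
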